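# Note: Near-Optimal Expected Sample Size for Converting Equivalence-Query Algorithms to PAC Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an algorithm learns a class of Boolean concepts with at most $Q$ Equivalence queries. For any $0<\eta\le\delta\le 1/2$, we convert it, without knowing $Q$, into an $(\epsilon,\delta)$-PAC algorithm whose expected sample size is at most
$$(1-\delta+\eta)\frac Q\epsilon+O\Big(\frac{\log^{10}(1/\eta)}{\delta\epsilon}\Big).$$
The output may be a Boolean combination of the learner's hypotheses. If $\delta$ is fixed and an upper bound on $Q$ of size $Q^{O(1)}$ is known, this gives $(1-\delta)Q/\epsilon+\mathrm{polylog}(Q)/\epsilon$. Earlier bounds have a second term growing like $Q^{2/3}$ or $Q^{1/2}$. For known $Q$, $\epsilon\le1/4$ and $\delta\le 1/2$, we show that the best possible excess over $(1-\delta)Q/\epsilon$ is $\min\{1/\delta,\sqrt Q\}/\epsilon$, up to factors polylogarithmic in $Q/\delta$ and an additive $O(1/\epsilon)$.

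## 1 Introduction

Angluin [Ang87] observed that an Equivalence query can be answered by searching a random sample for a counterexample, so a learner making $Q$ queries yields a PAC algorithm. Littlestone [Lit89] obtained a sample size linear in $Q$. Using sequential tests, Schuurmans and Greiner [SG95] reached *expected* sample size $(1+\gamma)\frac Q\epsilon+O_\gamma(\frac1\epsilon\log\frac Q\delta)$. Gavaldà [Gav08] sharpened this to $\frac Q\epsilon+O(\frac{Q^{2/3}}\epsilon\log\frac Q\delta)$.

For known $Q$, the exponent $2/3$ can be lowered to $1/2$. This follows from the risk bounds of Cesa-Bianchi and Gentile [CG05]. It also follows from those of Campi and Garatti [CG23], if the learner is viewed as a stable compression scheme [Zhi17, HK21]. In addition, one may give up at the outset with probability $\delta-\eta$. The best bound we can extract from earlier work is therefore
$$(1-\delta+\eta)\frac Q\epsilon+O\Big(\frac{\sqrt{Q\log(Q/\eta)}+\log(1/\eta)}{\epsilon}\Big).$$

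The square root has a natural source. With $Q/\epsilon$ examples, error $\epsilon$ cannot be reliably distinguished from error $\epsilon(1-Q^{-1/2})$. Yet at the second rate, collecting $Q$ counterexamples takes about $\sqrt Q/\epsilon$ more examples.

We show that, for fixed $\delta$, this term can nevertheless be removed from the expected sample size. Our second term depends on $\eta$ only polylogarithmically, and does not depend on $Q$. With no knowledge of $Q$, the choice $\eta=\delta$ already replaces Gavaldà's $Q^{2/3}\log(Q/\delta)$ by a function of $\delta$ alone. The second term does contain a factor $1/\delta$, so the gain is confined to $\delta$ above roughly $Q^{-1/2}$. A lower bound shows that this is unavoidable.

The giving-up device, and the disappearance of a square-root term under sequential stopping, have a precedent in variable-length coding [PPV11]. We reuse stored examples as the compression-based conversions do. We also simulate unknown probabilities rather than estimating them, as in Bernoulli factories [NP05].

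## 2 The Algorithm

The learner is a black box whose hypotheses can be evaluated. It makes at most $Q$ queries, including the final successful one, whichever counterexamples it receives. If it is randomized, we fix its coins. Let $D$ be the distribution of instances, let $\mu=D/\epsilon$, and let $E(h)$ be the set on which $h$ is wrong. The goal is to output $f$ with $\mu(E(f))\le1$.

To see the idea, suppose errors were known exactly. Draw $U$ uniformly from $(0,1/(1-\delta))$ and output the first hypothesis with error at most $\epsilon U$. This fails only if $U>1$, which has probability $\delta$. A hypothesis of error $e$ is passed over with probability at most $(1-\delta)e/\epsilon$, and then takes $1/e$ examples on average to refute. So each query costs at most $(1-\delta)/\epsilon$ examples. Our algorithm imitates this rule.

For $\epsilon\in(0,1)$, $\delta\le1/2$ and $0<\eta\le\delta/4$, set
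$$\kappa=1-\delta+2\eta,\quad H=\lceil\eta^{-5}\rceil,\quad L=\lceil C_0\ln(1/\eta)\rceil,\quad \Lambda=L^6,\quad t_*=\lceil2\Lambda/\delta\rceil,\quad \sigma_t=\frac{\Lambda}{t+t_*}.$$
Here $C_0$ is a sufficiently large absolute constant. In the proofs, $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $C_0$.

**Training.** A sample of *duration* $n$ is obtained by requesting examples at the times of a simulated Poisson process of rate $1/\epsilon$ on $(0,n]$. The *stream* is a sample of duration $H$, read progressively. All other samples are *private*: they are fresh and are never shown to the learner.

After each arrival in the stream, as long as the current hypothesis is wrong on a stored example that has not yet been fed to the learner, we feed it the earliest such example. Let $h_u$ be the hypothesis *in force* at time $u$, after all updates at that time. A hypothesis replaced at the moment it appears is *transient*. The *reach* of a hypothesis is the arrival time of its counterexample, or $H$ if it receives none.

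**Blocks and segments.** Let $\theta=1.01$ and $\tau_j=\theta^j$ for $j\in\mathbb Z$. *Block* $j$ is $[\tau_j,\tau_{j+1})$. It is cut into half-open *segments*, the first starting at $\tau_j$. Suppose a segment starts at $u_0$, and $K_0$ transient hypotheses appeared during $[\tau_j,u_0]$. Put
$$a=1+\lfloor K_0/L\rfloor,\qquad \beta=\min\{1,\ 202(a+L)/\tau_j\}.$$
If $\beta<1$, a new segment starts at the first time in the block by which $a$ further transient hypotheses have appeared. If there is no such time, or if $\beta=1$, the segment lasts to the end of the block. Write $\beta_t$ for the $\beta$ of the segment containing $t$, and let $b_t=\beta_t+\sigma_t$.

**Combined hypotheses.** Let $u$ lie in block $j$, in a segment starting at $u_0$. The hypotheses *listed* at time $u$ are:

- those in force at some moment of $[\tau_{j-1},u]$;
- the transient ones that appeared at a time $u'\in[\tau_{j-1},u_0]$ and have reach greater than $u'/\theta^2$.

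We define $f_u(x)$ separately for each instance $x$. A value in $\{0,1\}$ is *starved* in block $j$ if $f_{u'}(x)$ took that value for less than a third of the times $u'\in(0,\tau_j)$. At most one value is starved. If a value is starved and some listed hypothesis takes it at $x$, then $f_u(x)$ is that value. Otherwise $f_u(x)=h_{u_0}(x)$. Before the first counterexample this gives $f_u=h_0$, so the recursion is well founded.

Let $F_u=E(f_u)$. For an integer $t\ge1$ in a segment starting at $u_0$, let
$$I_t=\bigcap_{u_0\le u\le t}F_u,$$
and let $I_0=\emptyset$. From time $t$ on, we can test whether a labelled example lies in $I_t$.

**Estimates.** For integers $0\le s<u<t$, put $n=t-u$ and
$$\Delta=\mu(I_u)-\mu(I_s),\qquad v=\mu(I_u\triangle I_s).$$
Obtain $\hat\Delta$ and $\hat v$ by replacing the measure of each set with the number of stream examples from $(u,t]$ that it contains, divided by $n$. Put
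$$\rho(n')=2\sqrt{\hat vL/n'}+4L/n',\qquad \rho=\rho(n).$$

**States and ticks.** The algorithm keeps a state $(s,c,f)$, consisting of an index, a real number and a hypothesis. The *level* of the state is
$$y=\mu(I_s)+c.$$
The level is unknown to the algorithm, but the probability of not having stopped will be about $\kappa y$. Two operations change the state. Each produces *ticks*, about $L$ for each unit by which the level falls.

- `follow` goes from $(s,b_s,f_s)$ to $(s+1,b_{s+1},f_{s+1})$ within one segment. It uses a private sample of duration $L$, drawn once for that segment. It produces one tick for each example of that sample in $I_s\setminus I_{s+1}$, and $\mathrm{Poisson}(L(b_s-b_{s+1}))$ further ticks.
- `move`$(u,c',f')$ goes to $(u,c',f')$. It is called only when $g=c-c'-\hat\Delta\ge2\rho$. Let $n'\le n$ be the least positive integer with $\rho(n')\le g/2$. The operation makes $\mathrm{Poisson}(2L\min\{g,4\})$ trials. Each trial computes an estimate $\Delta'$ of $\Delta$ from a new private sample of duration $n'$, and ticks with probability $(c-c'-\Delta')/(2g)$, clipped to $[0,1]$.

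Let $X$ be the number of ticks so far. After every operation, the algorithm outputs its current $f$ and stops if
$$1/\kappa-X/L\le\max\{U,1/2\}.\tag{1}$$

```
Algorithm S(ε, δ, η)

(s, c, f) := (0, 1/κ, h_0);  draw U uniformly from (0, 1/κ)
for t := 1 to H do
    continue training up to time t
    if s = t−1 ≥ 1 and s is in the segment of t then
        follow
    else if some integer u in the segment of t, with s < u < t,
            has c − Δ̂ − 2ρ ≥ b_u then                       [jump]
        move(u, b_u, f_u);  follow until s = t
    else if u := ⌊t/2⌋ is at least 8(s + t_*) then           [refresh]
        c' := c − Δ̂ − 2ρ
        if c' ≥ b_u then move(u, b_u, f_u)
        else if ρ ≤ σ_s/6 and c' ≥ −1 then move(u, c', f)
end for
estimate the level by ŷ, using a private sample of duration 16L/η²
with probability 1/max{1, ŷ − η}, run G(ε, η) on fresh examples,
    continuing the learner from its current state
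otherwise output f
```

Figure 1: Algorithm `S`. Procedure `G` is given by Theorem 4.

Let $T$ be the total number of examples used. Theorems 1 and 2 assume $\epsilon\in(0,1)$, $\delta\le1/2$ and $0<\eta\le\delta/4$.

**Theorem 1 (Correctness).** *The probability that `S` outputs a hypothesis of error greater than $\epsilon$ is at most $\delta$.*

**Theorem 2 (Sample size).** *For an absolute constant $C$,*
$$E[T]\le(1-\delta+C\eta)\frac Q\epsilon+\frac C\epsilon\Big(\ln^{10}\frac1\eta+\frac1\delta\ln^5\frac1\eta\Big).$$
*In particular, `S` stops with probability 1.*

Dividing $\eta$ by a constant gives the bound in the abstract.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/4$, $\delta\le1/2$, $Q\ge6$ and $\varphi=\min\{1/\delta,\sqrt Q\}$. There is a Boolean class, learnable with $Q$ Equivalence queries, on which every $(\epsilon,\delta)$-PAC algorithm has, for some target and distribution,*
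$$E[T]\ge\frac1\epsilon\Big((1-\delta)Q+\frac{\varphi}{C\ln Q}-C\Big),$$
*where $C$ is an absolute constant.*

We use the following result as a subroutine.

**Theorem 4** [Gav08, Theorems 1 and 3]. *There is a conversion `G`$(\epsilon,\eta)$, not given $Q$, whose output has error greater than $\epsilon$ with probability at most $\eta$. Its expected sample size is at most*
$$\frac Q\epsilon+7\frac{Q^{2/3}}\epsilon\Big(\ln\frac{Q(Q+1)}\eta+2\Big).$$

## 3 Proof of Theorem 1

Call a quantity *negligible* if it is at most $(HL)^{O(1)}e^{-\Omega(L)}$. For large $C_0$, the negligible terms below add up to less than $\eta$.

In the analysis we let the loop run to time $H$, ignoring (1). The sequence of states then depends only on the stream. Call the stream *good* if the following hold.

- **(G1)** For every integer $1\le t\le H$, we have $\min\{1,\mu(F_t)\}\le\mu(I_t)+\beta_t$.
- **(G2)** For all integers $0\le s<u<t\le H$, both $|\hat\Delta-\Delta|$ and $|\hat v-v|$ are at most $\sqrt{2vL/n}+L/n$.

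Since $\sqrt{2vL/n}\le v/2+L/n$, (G2) implies
$$v\le2\hat v+\frac{4L}n,\qquad \hat v\le2v+\frac{2L}n,\qquad |\hat\Delta-\Delta|\le\rho\lesssim\sqrt{\frac{vL}n}+\frac Ln.\tag{2}$$

We need three lemmas, proved at the end of this section.

**Lemma 1.** *The stream is good except with negligible probability.*

**Lemma 2.** *On a good stream the level never increases, and a `move` lowers it by an amount $\pi\in[g/2,3g/2]$. Every state satisfies $c\ge-1$ and*
$$y\ge\min\{1,\mu(E(f))\}+\sigma_s.$$
*Consequently $0<y\le2$, $\mu(I_s)\le3$ and $g\le4$.*

**Lemma 3.** *Fix a good stream and an operation that leaves level $y$. Up to negligible terms, the probability that `S` is still running after it is at most $\kappa y$, and equals $\kappa y$ if $y\ge1$.*

Fix a good stream. By Lemma 2, an output made at a level $y\le1$ has error at most $\epsilon$. Since $\mu(I_s)\le3$, the final estimate satisfies $|\hat y-y|\le\eta$ except with negligible probability, by (3) below.

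If the final level is at most 1, Lemma 3 shows that `S` survives all levels above 1 with probability at least $\kappa$. If the final level is $y>1$, then `S` calls `G` with probability at least $\kappa y\cdot(1/y)=\kappa$. Both statements hold up to negligible terms.

Adding the failure probability of `G` and all negligible terms, `S` fails with probability at most $1-\kappa+2\eta=\delta$. This proves Theorem 1.

**Proof of Lemma 1.** Bernstein's inequality for Poisson sums says that an estimate of $\Delta$ or $v$ from a fresh sample of duration $n$ satisfies
$$\Pr\big[\,|\text{deviation}|>\sqrt{2v\lambda/n}+\lambda/n\,\big]\le2e^{-\lambda}.\tag{3}$$
The sets $I_s$ and $I_u$ are determined by time $u$, so a union bound gives (G2).

For (G1), view the stream as a Poisson process of pairs (instance, time) with intensity $\mu\times{}$Lebesgue. Finding the counterexample to $h$ amounts to *scanning* the previously unscanned part of $E(h)\times(0,H]$, in order of time, until a point is found. Given the scan so far, the unscanned part is still Poisson. Thus, from any stopping time and within any region fixed at that time, points are found as in a unit-rate Poisson process indexed by the measure scanned.

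Consider a segment of block $j$ that starts at $u_0$ and contains $t$. If $\beta=1$ there is nothing to prove. Otherwise let $x\in F_t\setminus I_t$, so that $f$ changed from right to wrong at $x$ within the segment.

Within a segment the list only grows, and only by hypotheses that come into force. So the wrong value is starved, no hypothesis listed at $u_0$ is wrong at $x$, and some hypothesis in force during $(u_0,t]$ is wrong at $x$.

Every hypothesis that appeared by time $u_0$ and has reach greater than $\tau_{j-1}$ is listed at $u_0$. Hence $(F_t\setminus I_t)\times(\tau_{j-1},\tau_j]$ was unscanned at time $u_0$. It has been completely scanned by time $t$.

Each point with arrival time in $(\tau_{j-1},\tau_j]$ found during $(u_0,t]$ refutes a transient hypothesis, so fewer than $a$ such points were found. A sum of $a$ unit exponentials exceeds $2(a+L)$ with probability at most $2^ae^{-(a+L)}\le e^{-L}$. Outside this event, for all $t$ in the segment,
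$$\mu(F_t\setminus I_t)\,\tau_j/101\le2(a+L).$$
This is (G1).

Finally, each cut raises $K_0$ by at least $\max\{1,K_0/L\}$, and cutting ceases once $K_0\ge LH$. So each of the $O(L)$ blocks meeting $[1,H]$ has $O(L^2)$ segments. A union bound over these $O(L^3)$ segments completes the proof. ∎ (Lemma 1)

**Proof of Lemma 2.** Initially $y=1/\kappa$, and $2\ge1/\kappa\ge1+\delta/2\ge1+\sigma_0$.

A `follow` does not increase $y$, since $I_t$ and $b_t$ are nonincreasing within a segment. A `move` lowers $y$ by $\pi=c-c'-\Delta$, and $|\pi-g|\le\rho\le g/2$.

States of the form $(u,b_u,f_u)$ satisfy the claimed inequalities by (G1). The remaining kind of `move` keeps $f$ and requires $c'\ge-1$. It has $g=2\rho$, so $\pi\le3\rho\le\sigma_s/2\le\sigma_s-\sigma_u$, and the inequality for $y$ is preserved. ∎ (Lemma 2)

**Proof of Lemma 3.** A `follow` produces a Poisson number of ticks whose mean is $L$ times the fall in level.

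In a trial of a `move`, the unclipped value has mean $\pi/(2g)\in[1/4,3/4]$. Since $n'\le n$, (2) gives $v\le2\hat v+4L/n'$. By (3), for $\lambda\ge1$ the value deviates from its mean by more than $\lambda/4$ with probability at most $2e^{-\lambda L}$. Clipping therefore changes its mean by at most $e^{-L}$. So the `move` produces a Poisson number of ticks with mean $L\pi$, up to a negligible term.

Different operations use independent samples or disjoint sets. Hence $X$ is Poisson, and $Y=1/\kappa-X/L$ has mean $y$ up to a negligible term. As $Y$ never increases, the probability of still running is
$$\kappa\,E[Y;\ Y>1/2].$$
Deviations of $Y$ by $1/4$ or more from $y$ contribute negligibly to both probabilities and expectations. If $y<1/4$, the displayed quantity is therefore negligible. If $y\ge1/4$, the negative part of $Y$ is negligible, which gives the upper bound. If $y\ge1$, the restriction $Y>1/2$ has negligible effect. ∎ (Lemma 3)

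## 4 Proof of Theorem 2

The expected number of examples is the expected total duration divided by $\epsilon$, so we bound durations. We use the following functions of the stream:

- $k$ is the number of counterexamples fed by time $H$, and $K$ is the number of transient hypotheses;
- $r(x)$ is the largest reach of a hypothesis that is wrong at $x$, or 0 if there is none;
- $w(x)$ is the amount of time in $(0,H)$ during which $h_u(x)$ is wrong;
- $m(x)$ is the amount of time in $(0,r(x))$ during which $f_u(x)$ is right, and $W=\int m\,d\mu$;
- $y_t$ is the level after step $t$, and $z_t=\mu(I_t)+b_t$;
- $A=\int_0^H(\mu(F_u)-y_{\lceil u\rceil})_+\,du$.

The quantities $W$ and $A$ are savings relative to the ideal rule of Section 2. They will pay for the occasions on which the algorithm cannot simply `follow`. Put $R=L^{10}+L^5/\delta$. The next three lemmas are proved below.

**Lemma 4.** $E\int r\,d\mu=E[k]$ *and* $E\int(r-w)\,d\mu=E[K]$.

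**Lemma 5.** *For every stream and every $x$:*

*(a) $f_u(x)$ is wrong for a total time of at most $r(x)-m(x)/2$;*

*(b) $r(x)-w(x)\le5m(x)$;*

*(c) if $f_s(x)$ is right and $f_u(x)$ is wrong for real times $0<s<u$, then $m(x)\ge s/101$.*

**Lemma 6.** *Given a good stream, both $\sum_{t=1}^H(y_t-z_t)_+$ and the expected duration of the private samples in the loop are $O((W+A+K)/L+R)$.*

Fix a good stream. By the definition of $A$,
$$\sum_{t=1}^Hy_t=\int_0^H\mu(F_u)\,du-A+\int_0^H\big(y_{\lceil u\rceil}-\mu(F_u)\big)_+du.$$
By Lemma 5(a), the first integral is at most $\int r\,d\mu-W/2$.

If $[t-1,t]$ lies in one segment, then $I_t\subseteq F_u$ throughout it, so the last integrand there is at most $(y_t-z_t)_++b_t$. Each of the other $O(L^3)$ unit intervals contributes at most 2. Summing block by block gives $\sum_tb_t\lesssim K/L+L^7$.

Now apply Lemmas 3 and 6, and use $\kappa\ge1/2$. Given the stream, the expected duration spent in the loop is at most
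$$\kappa\int r\,d\mu-\frac W4-\frac A2+O\Big(\frac{W+A+K}L+R\Big).$$
For large $C_0$, the terms in $A$ can be dropped. What remains is nonnegative on every stream, because $m\le r$, so we may average it over all streams.

On a bad stream the loop has expected duration $O(LH^2)$, so bad streams contribute negligibly. Lemmas 4 and 5(b) give $E[K]\le5E[W]$. Hence, for large $C_0$,
$$E[\text{duration in the loop}]\le\kappa E[k]+O(R).\tag{4}$$

By (4), the loop is completed with probability at most $(Q+O(R))/H$. The learner then has at most $Q-k$ queries left. Also,
$$Q^{2/3}\Big(\ln\frac{Q(Q+1)}\eta+2\Big)\lesssim Q^{3/4}\eta^{-1/4}\le\eta Q+\eta^{-4}.$$
So a call to `G` costs expected duration at most $Q-k+O(\eta Q+\eta^{-4})$. Given a good stream, the call is made with probability at most
$$\frac{\kappa y}{\max\{1,y-2\eta\}}\le\kappa(1+2\eta),$$
plus a negligible term. The part of `S` after the loop therefore has expected duration at most
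$$\kappa E[Q-k]+O(\eta Q)+\frac{Q+O(R)}H\,O\big(\eta^{-4}+L\eta^{-2}\big).$$
Since $H\ge\eta^{-5}$, the last term is at most a constant, depending only on $C_0$, times $\eta(Q+R)$. Adding (4) proves Theorem 2.

**Proof of Lemma 4.** In the scan described in the proof of Lemma 1, the number of points found minus the measure scanned is a martingale. The region finally scanned is $\{(x,u):u\le r(x)\}$, which gives the first identity.

The expected number of examples misclassified on arrival is $E\int w\,d\mu$. The remaining counterexamples are exactly those given to transient hypotheses, which gives the second identity. ∎ (Lemma 4)

**Proof of Lemma 5.** Fix $x$ and omit it from the notation. The value $f_u$ always comes from a listed hypothesis, and every such hypothesis has reach greater than $u/\theta^4$. So $f_u$ can be wrong only if $u<\theta^4r$.

We use the following fact.

$(*)$ *If the right value is not starved at a time $u<\theta^4r$, then $m\ge u/4$.*

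Indeed, let $u$ lie in block $j$. Before $\tau_j$, the prediction $f$ was right for time at least $\tau_j/3$. At most $(\tau_j-r)_+\le0.04\,\tau_j$ of that time lies after $r$. Thus $m\ge0.29\,\tau_j\ge u/4$.

Note also that if $h_u$ is right and $f_u$ is wrong, then the right value is not starved, because $h_u$ is listed.

(a) Before $r$, the prediction is wrong for time $r-m$. If it is wrong at some $u>r$, then $h_u$ is right, so $(*)$ gives $m\ge r/4$. The wrong time after $r$ is then at most $(\theta^4-1)r\le m/2$.

(b) The quantity $r-w$ is the time before $r$ during which $h_u$ is right. At such a time either $f_u$ is right, or $u\le4m$ by $(*)$. Hence $r-w\le m+4m$.

(c) If the right value is not starved at some time in $[s,u]$, apply $(*)$. So assume it is starved throughout $[s,u]$.

Let $s$ lie in block $i$, and take a hypothesis listed at $s$ that is right. If it is listed on account of a moment in block $i-1$, it is listed throughout block $i$. Otherwise it stays listed from $s$ to the end of block $i+1$. No hypothesis listed at $u$ is right, so $u$ comes after the full block in question, and $f$ is right throughout that block.

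Moreover $h_u$ is wrong, so $r\ge u$. Thus $m$ is at least the length of block $i$, which exceeds $s/101$. ∎ (Lemma 5)

**Proof of Lemma 6.** Let $B$ be the largest value of $s\cdot(-c)_+$ over all states, and put
$$\Gamma=W+A+K+B+\Lambda,\qquad \Psi=\frac{\Gamma L}\Lambda+\Lambda+\frac L\delta.$$
For a state with index $s$, constant $c$ and level $y$, put $V=\min\{1,\Gamma/s\}$, with $V=1$ if $s=0$.

*Step 1: Accuracy of comparisons.* If $u>s$ and $\mu(I_u)\le3$, then
$$v\lesssim V+(y-z_u)_+.\tag{5}$$
Indeed $v\le6$, which settles the case $V=1$. Otherwise use the identity
$$v=2\mu(I_u\setminus I_s)+(y-z_u)+b_u-c.$$
At a point of $I_u\setminus I_s$, the prediction is right at some time in $[s/\theta,s]$ and wrong at $u$. So Lemma 5(c) gives $\mu(I_u\setminus I_s)\lesssim W/s$. Also $b_u\lesssim(K+\Lambda)/s$ and $-c\le B/s$. This proves (5).

Suppose in addition that $c-\hat\Delta-2\rho<b_u$. Then $y-z_u=c-\Delta-b_u<3\rho$, so $v\lesssim V+\rho$. Substituting this in (2) and solving for $\rho$ gives
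$$y-z_u<3\rho\lesssim\sqrt{VL/n}+L/n.\tag{6}$$

*Step 2: How long a state lasts.* A state with index $s$ is entered by time $2s+1$. Suppose it is still held at the start of step $t$, and $u=\lfloor t/2\rfloor\ge8(s+t_*)$. Then the level was $y$ throughout $[u/2,u]$. For $u'$ in this interval, Lemma 5(c) gives $\mu(F_{u'})\ge\mu(I_u)-202W/u$. By the definition of $A$,
$$\mu(I_u)-y\le(2A+202W)/u.\tag{7}$$

Take $t=\lceil C_1(s+t_*+\Gamma+VL/\sigma_s^2)\rceil$ for a large absolute constant $C_1$. We claim that the state cannot outlast step $t$. It suffices to consider a refresh with $c'<b_u$.

By (7), $\mu(I_u)\le y+1/2\le3$. By (6) and $L\le\Lambda$, we have $\rho\le\sigma_s/6$. Finally,
$$-c'\le\mu(I_u)-y+3\rho\le1.$$
So the refresh is carried out, which proves the claim.

Now $Vs\le\Gamma$, $V\le1$ and $t_*\lesssim\Lambda/\delta$. Thus every step $t$ that starts in this state satisfies
$$\sqrt{VLt}\lesssim\sqrt{L\Gamma}+\sqrt{L\Lambda/\delta}+\frac{VL(s+t_*)}\Lambda\lesssim\Psi.\tag{8}$$

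*Step 3: Eliminating $B$.* A negative constant $c'$ arises only in a refresh with $c'<b_u$. By (6), (7) and (8), such a refresh satisfies
$$u(-c')\le u(\mu(I_u)-y)+3u\rho\lesssim A+W+\Psi.$$
Hence $B\lesssim A+W+\Psi$. The coefficient of $B$ in $\Psi$ is $L^{-5}$, which can be absorbed for large $C_0$. We obtain
$$\Psi\lesssim\frac{W+A+K}{L^5}+L^6+\frac L\delta.\tag{9}$$

*Step 4: The sum.* There are $O(L^3)$ segments and at most one jump in each. There are $O(L)$ refreshes, since each multiplies the index by at least 8.

If step $t$ ends with $s=t$, then $y_t=z_t$. The other steps form $O(L^3)$ intervals $[t_1,t_2]$, each lying in one segment and having a constant state.

Let $t_1\le u<t_2$ and $y>z_u$. Then $\mu(I_u)\le2$, and the jump to $u$ was refused at step $t_2$. So (6) applies with $n=t_2-u$. Summing over $u$ and using (8), the interval contributes
$$O\big(\sqrt{VLt_2}+L\ln H+1\big)=O(\Psi).$$
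The whole sum is therefore $O(L^3\Psi)$.

*Step 5: Private samples.* The samples used by `follow` have total duration $O(L^4)$.

In a `move`, $n'\lesssim\hat vL/g^2+L/g$. Its expected duration is therefore
$$2gLn'\lesssim L\,(\hat vL/g+L).$$
Every `move` has $c'\le b_u$, so $y-z_u\le\pi\le3g/2$. Also $L/n\le g$. By (2) and (5), $\hat v\lesssim V+g$.

If $V\le g$, then $\hat vL/g\lesssim L$. Otherwise, since $g\ge4\sqrt{\hat vL/n}$,
$$\hat vL/g\le\sqrt{\hat vLn}\lesssim\sqrt{VLt}\lesssim\Psi.$$
So each of the $O(L^3)$ moves costs $O(L\Psi)$.

Both quantities in the lemma are thus $O(L^4\Psi)$, and (9) completes the proof. ∎ (Lemma 6)

## 5 Proof of Theorem 3

We first reduce learning to a question about coins, using random polynomials as in Shamir's secret sharing [Sha79].

Let $\mathbb F$ be a large finite field. Below, $o(1)$ refers to $|\mathbb F|\to\infty$ and is uniform over algorithms. The concepts are the graphs in $\mathbb F^2$ of polynomials of degree at most $Q-2$. A learner queries the set of positive examples found so far until it has $Q-1$ of them, and then queries their interpolant. It uses $Q$ queries.

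Choose the target uniformly at random. For $p\le1/2$, draw an instance uniformly from its graph with probability $p$, and uniformly from $\mathbb F^2$ otherwise. Call examples of the first kind *heads*. Put $J=Q-3$, and stop the experiment when the algorithm halts or the $J$th head arrives. Let $\nu$ be the number of examples read and $S$ the number of heads among them.

With probability $1-o(1)$, the first coordinates of these examples are distinct and only heads are labelled positive. The target's values at any $J+2$ distinct arguments are independent and uniform. Up to $o(1)$ in total variation, the algorithm therefore sees uniform points with independent Bernoulli$(p)$ labels.

Write $\Pr_p$ and $E_p$ for this coin experiment. Since $\nu$ is at most the waiting time for $J$ heads, some target has $E[T]\ge E_p[\nu]-o(1)$. By Wald's identity, $E_p[\nu]=E_p[S]/p$.

Suppose the algorithm halts with $S<J$, and outputs a set of density $\alpha$ in $\mathbb F^2$. Given the heads, the target's other values are pairwise independent and uniform. By Chebyshev's inequality, with probability $1-o(1)$ the output covers at most a fraction $\alpha+|\mathbb F|^{-1/3}$ of the graph. Its error is then at least
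$$p\big(1-\alpha-|\mathbb F|^{-1/3}\big)+(1-p)\big(\alpha-|\mathbb F|^{-1}\big)\ge p-|\mathbb F|^{-1/3}.$$
Take $p=\epsilon+|\mathbb F|^{-1/4}$. The resulting coin experiment is within $o(1)$ of the one with bias $\epsilon$, so the PAC guarantee gives $\Pr_\epsilon[S<J]\le\delta+o(1)$. For a large enough field,
$$\Pr_\epsilon[S<J]\le\delta_1:=\delta(1+1/J).$$

Put $\ell=\ln Q$ and $\zeta=c_1\varphi/\ell$, where $c_1$ is a small absolute constant. Let $M=E_\epsilon[S;\ S<J]$. Then
$$\epsilon E_\epsilon[\nu]\ge(1-\delta_1)J+M.$$
This proves the theorem if $\zeta<1$ or $M\ge\zeta$. Otherwise we have $\delta\ell\le c_1$ and $\delta M\ell\le c_1$.

In that case take $\gamma=\zeta/J$ and $p=\epsilon(1-\gamma)$. The likelihood ratio of $\Pr_p$ to $\Pr_\epsilon$ at time $\nu$ is
$$(1-\gamma)^S\Big(1+\frac{\gamma\epsilon}{1-\epsilon}\Big)^{\nu-S}\le\exp\frac{\gamma(\epsilon\nu-S)}{1-\epsilon}.$$
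Apply a Chernoff bound to the waiting time for each of the first $J$ heads, and note that $\gamma S\le\sqrt S$. Except with $\Pr_p$-probability $1/J$, this gives $\epsilon\nu-S\le O(\sqrt{S\ell}+\ell)$.

On that event, for small $c_1$, the exponent above is at most 1, and the ratio is at most $1+O(\gamma(\sqrt{S\ell}+\ell))$. By the Cauchy–Schwarz inequality,
$$E_p[J-S]\le J\Pr_p[S<J]\le1+\delta_1J+O\Big(\zeta\big(\sqrt{\delta M\ell}+\delta\ell\big)\Big)\le2+\delta J+\frac\zeta4.$$
Since $\delta\le1/2$ and $\gamma\zeta=O(1)$, we conclude that
$$\epsilon E_p[\nu]\ge(1+\gamma)E_p[S]\ge(1-\delta)J+\frac\zeta4-O(1).$$
This proves Theorem 3. ∎

## 6 Final Remarks

Let $T^*$ be the best worst-case expected sample size of a conversion that is told $Q$. For $\epsilon\le1/4$, $\delta\le1/2$ and $Q\ge6$, our results give
$$\frac{\min\{1/\delta,\sqrt Q\}}{C\ln Q}-C\ \le\ \epsilon T^*-(1-\delta)Q\ \le\ C\min\{1/\delta,\sqrt Q\}\,\ln^{10}\frac Q\delta.$$
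The lower bound is Theorem 3. For $\delta\ge Q^{-1/2}$, the upper bound is Theorem 2 with $\eta=\delta/(4Q)$.

For smaller $\delta$ we have $\delta Q\le\sqrt Q$, so the earlier square-root bounds suffice. Explicitly, train until time $t=Q+\sqrt{2Q\ln(1/\delta)}+\ln(1/\delta)$ and output $h_t$. If its error exceeds $\epsilon$, then measure greater than $t$ has been scanned while fewer than $Q$ points were found. By the standard tail bound for a sum of $Q$ unit exponentials, this has probability at most $\delta$.

We have not tried to optimize the logarithmic exponents. Unlike the algorithm of [Gav08], `S` stores its examples, uses the fact that labels are Boolean, and may output a combination of hypotheses. We leave open whether Theorem 2 holds when the output must be one of the learner's own hypotheses, and whether the term $\eta Q/\epsilon$ can be removed when no bound on $Q$ is available.
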